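# A Solution-Independent Formula for the Local Mean Rate of Randomized Coordinate Descent on Sparse Deterministic Masks

Claude

*Autonomous unpublished manuscript*

***Abstract*—In rank-$r$ matrix completion, the local rate of the mean error of randomized coordinate descent is set by the smallest eigenvalue of a matrix built from the unknown solution. The same eigenvalue sets the momentum that is optimal for this rate. We prove that it is asymptotically a function of the sampling mask and the rank alone, namely the value of a concave program with one variable per row and per column. The mask is deterministic and may be irregular and clustered. We assume Haar singular vectors, rank at least polylogarithmic in the dimension, between $r$ and $O(r)$ observations per row and column, and $o(r^3)$ four-cycles of the mask through each row and column. For a biregular mask with $1/\alpha>1$ observations per factor entry and normalized second singular value $\gamma$, the per-epoch exponent is $(1-\sqrt\alpha)^2$ if $\gamma\le\sqrt\alpha$ and $(1-\gamma)(1-\alpha/\gamma)$ otherwise. The proof rests on a lower bound for Gaussian sample covariance matrices with matrix coefficients.**

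***Index Terms*—matrix completion, coordinate descent, deterministic sampling, asymptotic convergence analysis, random matrices.**

## I. Introduction

In matrix completion, a rank-$r$ matrix $M\in\mathbb R^{m\times n}$ is observed on a mask $\Omega\subseteq[m]\times[n]$ of $s$ entries. It is commonly estimated by solving

$$\min_{A\in\mathbb R^{m\times r},\,B\in\mathbb R^{n\times r}}\ \tfrac12\|\mathcal P_\Omega(AB^\top-M)\|_F^2, \tag{1}$$

where $\mathcal P_\Omega$ sets the unobserved entries to zero.

Callahan, Vu and Raich solve (1) by randomized coordinate descent (RCD) [2] and accelerate it by momentum between epochs [1]. Their optimal momentum depends on $M$, so they estimate it from random matrices observed on the same mask. This presumes that the mask determines the rate. They leave open an expression for the rate that does not involve the solution.

For uniformly random masks, Vu, Chunikhina and Raich [3] estimate the rate of iterative hard thresholding from the edge of a limiting spectral distribution. Work on fixed masks gives mainly sufficient conditions. Bhojanapalli and Jain [4] prove recovery on expanders of degree of order $r^2$, and their simulations show that the spectral gap governs success. Lee et al. [5] treat general patterns. Rigidity theory addresses whether the relevant Jacobian has full rank [6], [7], and bounds its spectral gap at chosen embeddings [8]. We know of no published result that gives the limiting rate for a deterministic mask.

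The obstacle is that each entry of a factor is repeated many times in the Jacobian. Sharp matrix concentration [9] therefore does not identify the edge. In fact, the edge formula for independent entries [10, Cor. 1.5] turns out to give the wrong answer for sufficiently clustered masks.

**Contributions.** We assume Haar singular vectors, $r\ge\log^{13}(m+n)$, degrees between $r$ and $O(r)$, and few four-cycles. The last condition forces $r=o(m+n)$. For every such mask we determine the limiting rate, with matching upper and lower bounds (Theorem 1). This gives the optimal momentum of [1] from the mask alone and proves that the estimators of [1] are consistent. For biregular masks the formula is explicit and has a phase transition. It also shows that the sampling ratio, relative rank and shape do not determine the rate of a fixed mask. The main tool (Theorem 2) is an operator inequality that involves no mask.

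**Notation.** Vectors in $\mathbb R^r$ are bold. We view $\Omega$ as a bipartite graph on $N=m+n$ vertices. Rows are denoted $i$, columns $j$, and arbitrary vertices $a,b$. We write $a\sim b$ for adjacency and $\Omega_a$ for the neighbors of $a$, and set $d_a=|\Omega_a|$ and $\delta_a=d_a/r$. The norm $\|\cdot\|$ is Euclidean or spectral. The number of negative eigenvalues of a quadratic form is $\operatorname{ind}$. Positive constants $c,C$ do not depend on the dimensions and may change between lines.

## II. Background

### A. The mean rate of RCD

An epoch of RCD makes $Nr$ exact minimizations over random entries of the factors, and then aligns the factors with the singular vectors of their product. In the linearized analysis of [1], [2], each update multiplies the mean error by $I-Q$, where $Q$ has order $Nr-r^2$.

Let $\bar u_k,\bar v_k$ be the singular vectors of $M$. By [1, Eq. (6)], $Q$ is the average of $qq^\top$ over $Nr$ unit vectors $q$. These vectors have the same Gram matrix as the normalized matrices $\mathcal P_\Omega(e_i\bar v_k^\top)$ and $\mathcal P_\Omega(\bar u_ke_j^\top)$. Hence $Nr\lambda_{\min}(Q)$ is the $(r^2+1)$th smallest eigenvalue of that Gram matrix. The $t$-epoch rate and the optimal momentum of [1, Thm. 1] are

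$$\rho_t=(1-\lambda_{\min}(Q))^{Nrt},\qquad \beta^*=\big(1-\sqrt{1-\rho_t}\big)^2. \tag{2}$$

### B. Gaussian tools

We use two standard facts [11] about a $k\times r$ matrix, $k\ge r$, with independent $\mathcal N(0,1/r)$ entries.

- **(G1)** Its singular values are within $2$ of $\sqrt{k/r}$, except with probability $2e^{-r/2}$.
- **(G2)** A $1$-Lipschitz function of its entries is within $\theta$ of its median, except with probability $2e^{-r\theta^2/2}$.

We also use a matrix analogue of Chebyshev polynomials. Let $Z$ have centered jointly Gaussian entries, let $R$ be deterministic and symmetric, and put $\Sigma_1=\mathbb E Z^\top RZ$ and $\Sigma_2=\mathbb EZZ^\top$. Define $W_{-1}=0$, $W_0=I$, and

$$W_{2\ell+1}=W_{2\ell}Z^\top R-W_{2\ell-1}\Sigma_2R,\qquad W_{2\ell+2}=W_{2\ell+1}Z-W_{2\ell}\Sigma_1. \tag{3}$$

Call each $Z$ or $Z^\top$ a *letter*. Then $W_k$ is obtained from the $k$-letter word $Z^\top RZZ^\top R\cdots$ by summing over all sets of disjoint pairs of consecutive letters, with each chosen pair replaced by minus its expectation. Wick's formula and inclusion–exclusion give the following rule.

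- **(W)** The expectation of a product of matrices $W_k$ and further Gaussian factors is the sum over those Wick pairings that pair no two consecutive letters of the same $W_k$.

If $\|Z\|^2\|R\|$, $\|\Sigma_1\|$ and $\|\Sigma_2\|\|R\|$ are at most $\theta<1/4$, then $\|W_{2\ell}\|\le(4\theta)^\ell$ and

$$\sum_{\ell\ge0}(-1)^\ell W_{2\ell}=\big(I-\Sigma_1+Z^\top R(I-\Sigma_2R)^{-1}Z\big)^{-1}. \tag{4}$$

Indeed, the terms on the left are exactly the products of blocks $\Sigma_1$ and $-Z^\top R(\Sigma_2R)^jZ$, $j\ge0$.

## III. Proposed Rate Formula

Consider a sequence of deterministic masks and ranks with $N\to\infty$. Let $c_4(a)=\sum_b|\Omega_a\cap\Omega_b|^2$ be the number of closed walks of length four from $a$. For a constant $\Delta$, we assume:

- **(A1)** $r\le d_a\le\Delta r$ for every vertex $a$.
- **(A2)** $\max_a c_4(a)=o(r^3)$.
- **(A3)** $r\ge(\log N)^{13}$.

Given (A1) and (A3), condition (A2) holds whenever any two vertices have $o(r)$ common neighbors. No regularity or expansion is assumed.

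For $g\in(0,\infty)^N$, give each edge the weight

$$w_{ab}=\frac1{1+g_a+g_b},$$

and set $w_{ab}=0$ on non-edges. Let $L_g$ be the Laplacian with these weights, multiplied on both sides by $\operatorname{diag}(d_a^{-1/2})$. Define

$$\mu_{\rm loc}(g)=\min_a\frac1{d_a}\Big(\sum_{b\sim a}w_{ab}-\frac r{g_a}\Big),\qquad \mu_{\rm gap}(g)=\text{second smallest eigenvalue of }L_g,$$

and

$$\boxed{\ \lambda(\Omega,r)=\sup_{g}\ \min\{\mu_{\rm loc}(g),\ \mu_{\rm gap}(g)\}.\ } \tag{5}$$

Letting $g\to\infty$ shows that $\lambda(\Omega,r)\ge0$, and clearly $\lambda(\Omega,r)\le1$.

**Theorem 1.** *Assume (A1)–(A3). Let $M$ have independent Haar-distributed matrices of left and right singular vectors, and arbitrary positive singular values. Then*

$$Nr\,\lambda_{\min}(Q)-\lambda(\Omega,r)\to0\quad\text{in probability.}$$

**Corollary 1.** *Under the same assumptions, for every fixed $t$,*

$$\rho_t-e^{-t\lambda(\Omega,r)}\to0,\qquad \beta^*-\Big(1-\sqrt{1-e^{-t\lambda(\Omega,r)}}\Big)^2\to0$$

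*in probability. Both estimators of $\rho_t$ in [1, Sec. III] are consistent if their trial matrices are drawn from this model.*

Let $\gamma$ be the second singular value of the $m\times n$ matrix with entries $1_{i\sim j}/\sqrt{d_id_j}$. Put $\alpha=r/\min_id_i+r/\min_jd_j$. For a biregular mask, $\alpha=Nr/s$.

**Corollary 2.** *If $\alpha<1$, then*

$$\lambda(\Omega,r)\ \ge\ \begin{cases}(1-\sqrt\alpha)^2,&\gamma\le\sqrt\alpha,\\[2pt] (1-\gamma)(1-\alpha/\gamma),&\gamma>\sqrt\alpha,\end{cases} \tag{6}$$

*with equality for biregular masks. A biregular mask with $\alpha\ge1$ has $\lambda(\Omega,r)=0$.*

Thus, among biregular masks satisfying (A1)–(A3), lowering $\gamma$ below $\sqrt\alpha$ brings no asymptotic gain. The second branch of (6) has the form of an outlier of a spiked covariance matrix [12], with spike $1-\gamma$.

**Remark 1.** *Program (5) is concave in the variables $1/g_a$. Each $w_{ab}$ is concave in them, and $\mu_{\rm gap}$ is a minimum of nonnegative linear combinations of the weights. Evaluating the objective takes one pass over $\Omega$ and one sparse eigenvalue problem of order $N$, rather than $Nr-r^2$. The weights play the role of the effective spring constants of effective-medium theory [13].*

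**Remark 2.** *As in [1], the quantities (2) describe the linearized mean error. We make no claim about individual runs with momentum or about global convergence. The regime of rank proportional to dimension, considered in [1, Remark 2], is excluded by (A2).*

The lower bound in Theorem 1 comes from applying the next inequality once to each factor.

**Theorem 2.** *For all $C_0\ge1$ and $\epsilon>0$, the following holds for sufficiently large $N$. Let $m,n,r\le N$ with $r\ge(\log N)^{13}$. Let $G\succ0$ and $T_1,\dots,T_m$ be symmetric $n\times n$ matrices with*

$$\|G\|,\ \|G^{-1}\|,\ \|T_i\|\le C_0,\qquad \Big\|\sum_iT_i^2\Big\|\le C_0r,\qquad G^{-1}+T_i\succeq I/C_0.$$

*If $\mathbf u_i\sim\mathcal N(0,I_r/r)$ are independent, then with probability at least $1-N^{-2}$,*

$$\sum_iT_i\otimes\mathbf u_i\mathbf u_i^\top\ \succeq\ \Big(\frac1r\sum_iT_i(I+GT_i)^{-1}-G^{-1}-\epsilon I\Big)\otimes I_r. \tag{7}$$

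The right side of (7) has the form of the edge formulas for free operators due to Lehner [14] and to Parmaksiz and van Handel [10]. Finite-dimensional bounds for related models appear in [15], [16]. Here the coefficients may be indefinite, and $n$ may be superpolynomial in $r$. Our proof combines non-backtracking diagram counting, as in [16], [17], with a trace bound in the manner of Buchholz [18].

## IV. Rate Analysis

### A. Proof of Theorem 2

*1) A stable fixed point.* For $0\preceq\Gamma\preceq G$, let $f(\Gamma)=r^{-1}\sum_iT_i(I+\Gamma T_i)^{-1}$. The identity

$$x^\top T_i(I+\Gamma T_i)^{-1}x=\min_\xi\ \{(x-\xi)^\top T_i(x-\xi)+\xi^\top\Gamma^{-1}\xi\},\qquad \Gamma\succ0, \tag{8}$$

shows that $f$ is decreasing. Put $K=\epsilon I+G^{-1}-f(G)$. The map $\Gamma\mapsto(K+f(\Gamma))^{-1}$ is increasing and bounded above by $(G^{-1}+\epsilon I)^{-1}$. Its iterates from $0$ therefore converge to a fixed point $G_*\prec G$. Moreover $G_*\succeq cI$, because

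$$K+f(0)=\epsilon I+G^{-1}+\frac1r\sum_iT_i(G^{-1}+T_i)^{-1}T_i\preceq CI.$$

Set $\hat T_i=G_*^{1/2}T_iG_*^{1/2}$ and $R_i=\hat T_i(I+\hat T_i)^{-1}$. Then $\|R_i\|\le C$, $\|\sum_iR_i^2\|\le Cr$ and $I-R_i\succeq cI$. The fixed-point equation reads

$$G_*^{1/2}KG_*^{1/2}=I-\frac1r\sum_iR_i. \tag{9}$$

Let $\mathcal S(X)=r^{-1}\sum_iR_iXR_i$, $\hat G=G_*^{-1/2}GG_*^{-1/2}$ and $\Theta=I-\hat G^{-1}\succ0$. Since $\hat G^{-1}+\hat T_i\succ0$,

$$0\prec(\hat G-I)^{-1}+R_i=\Theta^{-1}-(I+\hat T_i)^{-1}\preceq\Theta^{-1}.$$

Consequently,

$$\hat T_i(I+\hat G\hat T_i)^{-1}=R_i-R_i\big((\hat G-I)^{-1}+R_i\big)^{-1}R_i\preceq R_i-R_i\Theta R_i.$$

Substituting this into the definition of $K$ and comparing with (9) gives $\Theta\succeq\epsilon G_*+\mathcal S(\Theta)$. As $\Theta\preceq I$, there is a constant $c_1\in(0,1/2)$ with $\Theta\succeq c_1I$ and $\mathcal S(\Theta)\preceq(1-c_1)\Theta$. Hence

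$$\|\mathcal S^j(I)\|\le c_1^{-1}(1-c_1)^j. \tag{10}$$

*2) Counting pairings.* Let $Z$ stack the blocks $I_n\otimes\mathbf u_i^\top$, and let $R=\operatorname{diag}(R_i)$. Then $\Sigma_1=r^{-1}\sum_iR_i\otimes I_r$ and $\Sigma_2=I$.

Arrange the letters of $\operatorname{tr}W_kW_k^\top$ as the sides of a $2k$-gon. Its corners alternate between *coordinate corners*, labeled in $[r]$, and *sample corners*, labeled by $i\in[m]$ and carrying $R_i$. Call the two corners between $W_k$ and $W_k^\top$ *junctions*. A junction that is a sample corner carries $R_i^2$.

A pairing glues the sides, identifies corners of the same type, and contributes a factor $r^{-k}$. The result is a connected graph with $k$ edges and $k+1-\nu$ vertices, for some $\nu\ge0$. The degree of a vertex is its number of corners. By (W), only a junction can form a vertex of degree one.

Call a vertex *special* if its degree is not two or it contains a junction. Since $\sum(\deg-2)=2\nu-2$, at most $6\nu+2$ corners belong to special vertices. These corners cut the polygon into arcs, which are glued whole in pairs. The pairing is determined by the special corners and by the partner of the first side of each arc. So at most $(2k)^{12\nu+4}$ pairings have a given $\nu$.

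To sum over sample labels, we use a general bound. Suppose that each summation index $\kappa$ occurs in at least two factors of a matrix product, and that each factor depends on one index. Then the norm of the sum is at most the product, over the indices, of

$$\Big\|\sum_\kappa A_\kappa A_\kappa^\top\Big\|^{1/2}\,\Big\|\sum_\kappa B_\kappa^\top B_\kappa\Big\|^{1/2}\,\prod\max_\kappa\|E_\kappa\|.$$

Here $A_\kappa$ is the first factor carrying the index, $B_\kappa$ is the last, and $E_\kappa$ runs over the others. To see this, give each index its own tensor factor. The first occurrence becomes a block row, the last a block column, and the others block diagonal matrices.

Treat the $j$ interior sample labels of a pair of arcs as a single index. It contributes at most $r^j\|\mathcal S^j(I)\|$. A special sample vertex of degree $q$ contributes at most $C^qr$. Each coordinate vertex contributes $r$, and the trace contributes $n$. At least $(k-6\nu-2)/2$ sample vertices are not special, so (10) yields

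$$\mathbb E\|W_k\|_F^2\le nr(1-c_1)^{k/2}\sum_{\nu\ge0}(Ck)^{12\nu+4}r^{-\nu}.$$

Take $\ell=\lceil C_1\log N\rceil$ with $C_1$ a large constant. For $k\in\{2\ell-1,2\ell\}$ and large $N$, the bound is at most $N^{-20}$. Also $\mathbb E\|Z\|^2\le N$. By Markov's inequality, with probability at least $1-N^{-2}$,

$$\|W_{2\ell}\|,\ \|W_{2\ell-1}\|\le N^{-8},\qquad\|Z\|\le N^2. \tag{11}$$

*3) Positivity.* For $\tau\in[0,1]$, let

$$\mathcal M(\tau)=I-\tau\Sigma_1+\tau Z^\top R(I-\tau R)^{-1}Z.$$

Suppose that $\mathcal M(\tau)\xi=0$ with $\tau>0$. Put $\zeta=(I-\tau R)^{-1}Z\xi$ and $\xi_j=W_{2j}\xi+\tau W_{2j-1}R\zeta$, so that $\xi_0=\xi$. By (3),

$$\xi_{j+1}=W_{2j}(Z^\top R\zeta-\Sigma_1\xi)-W_{2j-1}R\zeta=-\xi_j/\tau.$$

Thus $\|\xi\|\le\|\xi_\ell\|$, and (11) forces $\xi=0$. Since $\mathcal M(0)=I$, continuity gives $\mathcal M(1)\succ0$. By (9), $\mathcal M(1)$ is congruent to $K\otimes I+\sum_iT_i\otimes\mathbf u_i\mathbf u_i^\top$. This proves (7). ∎

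We will use the theorem in the following form.

**Lemma 1.** *Let $G$, the $\mathbf u_i$ and the dimensions be as in Theorem 2. Let $q_i(x,b)$ be quadratic forms in $x\in\mathbb R^n$ and an auxiliary vector $b$. Put*

$$q_i^G(x,b)=\min_\xi\{q_i(x-\xi,b)+\xi^\top G^{-1}\xi\}.$$

*Assume that:*

*(a) $q_i(\xi,b)+\xi^\top G^{-1}\xi\ge c(\|\xi\|^2+\|b\|^2)$;*

*(b) $|\min_bq_i(x,b)|\le C\|E_ix\|^2$, where $\|E_i\|\le C$ and $\|\sum_iE_i^\top E_i\|\le Cr$.*

*Fix $\eta>0$. With probability $1-o(1)$, for every symmetric $K$,*

$$\operatorname{ind}\Big[\operatorname{tr}X^\top KX+\sum_iq_i(X\mathbf u_i,b_i)\Big]\le r\cdot\operatorname{ind}\Big[x^\top(K-G^{-1}-\eta I)x+\frac1r\sum_iq_i^G(x,b_i)\Big].$$

*The variables are $X\in\mathbb R^{n\times r}$ and the $b_i$ on the left, and $x$ and the $b_i$ on the right.*

*Proof.* By (a), both forms are positive definite in the $b_i$, so minimizing over them preserves the indices. Define $T_i$ by $x^\top T_ix=\min_bq_i(x,b)$. Condition (a) gives $G^{-1}+T_i\succeq cI$, and (b) gives $T_i^2\preceq CE_i^\top E_i$. Now apply (7) and (8). ∎

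### B. Reduction to Gaussian factors

From now on, assume (A1)–(A3). Cauchy–Schwarz gives $c_4(a)\ge r^4/N$, so $r=o(N)$. Also $m,n\ge N/(1+\Delta)$.

Let $U,V$ have independent rows $\mathbf u_i,\mathbf v_j\sim\mathcal N(0,I_r/r)$. For $X,Y$ with rows $\mathbf x_i,\mathbf y_j$, define

$$J(X,Y)=\big(\langle\mathbf x_i,\mathbf v_j\rangle+\langle\mathbf u_i,\mathbf y_j\rangle\big)_{(i,j)\in\Omega},\qquad H=D^{-1/2}J^\top JD^{-1/2},$$

where $D$ multiplies the block of vertex $a$ by $\delta_a$. Let $\Lambda$ be the $(r^2+1)$th smallest eigenvalue of $H$.

We may take $U(U^\top U)^{-1/2}$ and $V(V^\top V)^{-1/2}$ as the singular vector matrices of $M$. By (G1), $(r/m)U^\top U$ and $(r/n)V^\top V$ equal $I+o(1)$. Chi-square concentration and (A3) give, uniformly and with probability $1-o(1)$,

$$\|\mathcal P_\Omega(e_i\bar v_k^\top)\|_F^2=(1+o(1))\frac{d_i}n,\qquad\|\mathcal P_\Omega(\bar u_ke_j^\top)\|_F^2=(1+o(1))\frac{d_j}m.$$

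Change the row variables by $(V^\top V)^{-1/2}$ and the column variables by $(U^\top U)^{-1/2}$. The min–max principle then gives $Nr\lambda_{\min}(Q)=(1+o(1))\Lambda$. It remains to compare $\Lambda$ with $\lambda=\lambda(\Omega,r)$.

### C. The lower bound

Fix $\epsilon\in(0,1)$ and put $z=\lambda-3\epsilon$. We show that $\Lambda\ge z$ with probability $1-o(1)$. We may assume $z>0$. The aim is to prove $\operatorname{ind}(J^\top J-zD)\le r^2$. Two applications of Lemma 1 will reduce this to a deterministic form of index at most one.

*1) Deterministic preparation.* Choose $g$ with $\mu_{\rm loc}(g),\mu_{\rm gap}(g)\ge z+2\epsilon$. The first inequality implies $1/\Delta\le g_a\le1/\epsilon$. Set

$$h_a=\frac1r\sum_{b\sim a}w_{ab}-(z+\epsilon)\delta_a.$$

Then $1/g_a+\epsilon\le h_a\le\Delta$. Hence $1/h_a\le(1-2c_0)g_a$, where $c_0=\epsilon/(4\Delta)$.

Let $h_R,h_C$ be the diagonal matrices formed by the $h_i$ and the $h_j$. Put $F=r^{-1}h_R^{-1/2}(w_{ij})h_C^{-1/2}$. For $x\in\mathbb R^m$ and $y\in\mathbb R^n$, write $\tilde x=h_R^{1/2}x$ and $\tilde y=h_C^{1/2}y$. Then

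$$\frac1r\sum_{\Omega}w_{ij}(x_i+y_j)^2-(z+\epsilon)\Big(\sum_i\delta_ix_i^2+\sum_j\delta_jy_j^2\Big)=\|\tilde x\|^2+\|\tilde y\|^2+2\tilde x^\top F\tilde y. \tag{12}$$

The first sum is the Laplacian form at $(x,-y)$. Since $\mu_{\rm gap}(g)>z+\epsilon$, the form (12) has index at most one. Therefore $\sigma_2(F)\le1$.

Fix a small $\eta>0$, depending only on $\epsilon$ and $\Delta$. Let $\Pi$ project onto the left singular vectors of $F$ with singular value at least $\eta$. Define

$$P=h_C^{-1/2}F^\top\Pi h_R^{1/2},$$

with rows $p_j^\top$. The entries of $F$ are $O(1/r)$ and are supported on $\Omega$, so $\|F\|,\|P\|\le C$. We have $\Pi\preceq\eta^{-4}(FF^\top)^2$ and $F^\top\Pi F\preceq\eta^{-2}(F^\top F)^2$. Thus (A2) gives

$$\max_i\Pi_{ii}=o(1/r),\qquad\max_j\|p_j\|^2=o(1/r). \tag{13}$$

We need one more elementary fact. Suppose that $G\succ0$ and that its principal submatrix on a set $S$ is at most $(1-c_0)\operatorname{diag}(g_a)$. Then $(1-c_0)\xi^\top G^{-1}\xi\ge\sum_{a\in S}\xi_a^2/g_a$. Hence, for $\kappa>0$ and any reals $\theta_a$,

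$$\sum_{a\in S}\frac{(\theta_a-\xi_a)^2}{\kappa}+\xi^\top G^{-1}\xi\ \ge\ \sum_{a\in S}\frac{\theta_a^2}{\kappa+g_a}+c_0\,\xi^\top G^{-1}\xi. \tag{14}$$

*2) Removing $U$.* With probability $1-o(1)$, the following hold for all $i$:

$$\|V_{\Omega_i}\|\le C,\qquad\sum_{j\sim i}\frac{\mathbf v_j\mathbf v_j^\top}{1+g_j}\succeq(z\delta_i+\epsilon)I,\qquad r\sum_jp_jp_j^\top\otimes\mathbf v_j\mathbf v_j^\top\preceq CI. \tag{15}$$

The first is (G1). The second is Theorem 2 with scalar coefficients and $G=g_i$. The third is Theorem 2 with $T_j=-rp_jp_j^\top$ and $G=I$, which applies by (13).

Condition on such a $V$. Define $\mathcal L(X)=(p_j^\top X\mathbf v_j)_j$ and

$$G=h_C^{-1}+\frac r\eta\mathcal L\mathcal L^\top=h_C^{-1}+\frac r\eta(PP^\top)\circ(VV^\top),$$

where $\circ$ is the entrywise product. By (15), $G$ and $G^{-1}$ are bounded. Schur's inequality states that $\|A\circ B\|\le\max_jA_{jj}\|B\|$ for $A\succeq0$. Together with (13) and (15), it shows that the second term of $G$ is $o(1)$ on each $\Omega_i$. So (14) applies with $S=\Omega_i$.

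Let

$$q_i(y,\mathbf x)=\sum_{j\sim i}(y_j+\langle\mathbf x,\mathbf v_j\rangle)^2-z\delta_i\|\mathbf x\|^2.$$

The form of $J^\top J-zD$ is $\sum_iq_i(Y\mathbf u_i,\mathbf x_i)-z\sum_j\delta_j\|\mathbf y_j\|^2$. By (14),

$$q_i(y-\xi,\mathbf x)+\xi^\top G^{-1}\xi\ge\sum_{j\sim i}\frac{(y_j+\langle\mathbf x,\mathbf v_j\rangle)^2}{1+g_j}-z\delta_i\|\mathbf x\|^2+c_0\,\xi^\top G^{-1}\xi. \tag{16}$$

At $y=0$, this and (15) give condition (a) of Lemma 1. The form $\min_{\mathbf x}q_i$ depends only on $y_{\Omega_i}$, and its matrix lies between $-G^{-1}$ and $I$. So (b) holds with $E_iy=y_{\Omega_i}$.

The variational formula for the inverse of a sum gives, for every $X$,

$$y^\top G^{-1}y\le\sum_jh_j(y_j+p_j^\top X\mathbf v_j)^2+\frac\eta r\|X\|_F^2.$$

Apply Lemma 1, insert this bound and (16), and multiply the reduced form by $r$. With probability $1-o(1)$,

$$\operatorname{ind}(J^\top J-zD)\le r\cdot\operatorname{ind}\Big[\sum_jq_j'(X\mathbf v_j,y_j)-\sum_i(z\delta_i+\eta)\|\mathbf x_i\|^2\Big], \tag{17}$$

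where the forms

$$q'_j(x,y_j)=\sum_{i\sim j}\frac{(x_i+y_j)^2}{1+g_j}-r(z\delta_j+\eta)y_j^2-rh_j(y_j+p_j^\top x)^2$$

are deterministic.

*3) Removing $V$.* We now regard $V$ as random again. Let $G'=h_R^{-1/2}(I+\Pi/\eta)h_R^{-1/2}$. By (13), the submatrix of $\Pi$ on $\Omega_j$ has trace $o(1)$. So (14) applies to $G'$ with $S=\Omega_j$. Also by (13),

$$rh_j(y_j+p_j^\top(x-\xi))^2\le(1+\eta)rh_j(y_j+p_j^\top x)^2+o(1)\|\xi\|^2.$$

Consequently,

$$\begin{aligned}q'_j(x-\xi,y_j)+\xi^\top G'^{-1}\xi\ \ge\ &\sum_{i\sim j}w_{ij}(x_i+y_j)^2-r(z\delta_j+\eta)y_j^2\\&-(1+\eta)rh_j(y_j+p_j^\top x)^2+\frac{c_0}2\,\xi^\top G'^{-1}\xi.\end{aligned} \tag{18}$$

At $x=0$, the coefficient of $ry_j^2$ is $\epsilon\delta_j-\eta-\eta h_j\ge\epsilon/2$. This gives (a), and also $q_j'(0,y_j)\ge\epsilon ry_j^2/2$. With $E_jx=(x_{\Omega_j},\sqrt r\,p_j^\top x)$, we have $|q'_j|\le C(\|E_jx\|^2+ry_j^2)$. These two bounds give (b).

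By Lemma 1, (12) and (18), with probability $1-o(1)$ the index on the right of (17) is at most $r$ times the index of

$$\|\tilde x\|^2+\|\tilde y\|^2+2\tilde x^\top F\tilde y+(\epsilon-2\eta)\|(x,y)\|^2-(1+\eta)\|\tilde y+F^\top\Pi\tilde x\|^2-\tilde x^\top(I+\Pi/\eta)^{-1}\tilde x.$$

Now use $\|(I-\Pi)F\|\le\eta$ and $(I+\Pi/\eta)^{-1}\preceq I-\Pi+\eta I$. The last form is at least

$$\|\Pi\tilde x\|^2-\|F^\top\Pi\tilde x\|^2+(\epsilon-C_2\eta)\|(x,y)\|^2,$$

where $C_2$ depends only on $\epsilon$ and $\Delta$. Take $\eta\le\epsilon/C_2$. Since $\sigma_2(F)\le1$, this expression is nonnegative whenever $\tilde x$ is orthogonal to a top left singular vector of $F$. Its index is therefore at most one. Hence $\operatorname{ind}(J^\top J-zD)\le r^2$, which means $\Lambda\ge z$. ∎

### D. The upper bound

We test $H$ on infinitesimal changes of factorization whose size varies over the graph. Let $S$ be an independent $r\times r$ matrix with independent $\mathcal N(0,1/r)$ entries. For $\varphi\in\mathbb R^N$, define $\Phi\varphi=\Phi_S\varphi$ by

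$$\mathbf x_i=\varphi_iS^\top\mathbf u_i,\qquad\mathbf y_j=-\varphi_jS\mathbf v_j.$$

Then $\mathbb E\Phi^\top\Phi=I$, and $\Phi$ commutes with scalings of the vertices. Let $\psi$ be the unit vector proportional to $(\sqrt{d_a})$. Then $H\Phi\psi=0$, and $L_g\psi=0$ for every $g$.

**Lemma 2.** *Let $g\in(0,1]^N$, $\Gamma=\operatorname{diag}(g)$ and $\hat F=r^{-1}\Gamma^{1/2}(w_{ab})\Gamma^{1/2}$. Form $W_k$ from $Z=J(\Gamma^{1/2}\otimes I_r)$ and $R=\operatorname{diag}(w_{ij})_{(i,j)\in\Omega}$. For fixed $\ell$, in spectral norm,*

$$\mathbb E\,\Phi^\top W_{2\ell}\Phi=(-\hat F)^\ell+o(1).$$

*Proof.* Assume $\ell\ge1$, and write $\mathbf f_a$ for the Gaussian vector at vertex $a$. Each factor $Z^\top RZ$ chooses a neighbor $b$ of the current vertex $a$. It then either *stays* at $a$, with block $g_aw_{ab}\mathbf f_b\mathbf f_b^\top$, or *moves* to $b$, with block $\sqrt{g_ag_b}\,w_{ab}\mathbf f_b\mathbf f_a^\top$.

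Fix the sequence of stays and moves. It defines a tree with $\ell+1$ nodes: a path $a_0,\dots,a_p$, with one pendant node for each stay. Order the nodes as they are visited. After averaging over $S$, the random part of a term is

$$\frac{(-1)^p}r\operatorname{tr}\Big(\prod_{\text{row nodes}}\mathbf f_a\mathbf f_a^\top\Big)\operatorname{tr}\Big(\prod_{\text{column nodes}}\mathbf f_a\mathbf f_a^\top\Big),$$

with both products taken in that order. Rule (W) forbids pairing the two letters of a pendant node. It also forbids pairing the facing letters of two consecutive nodes in either product.

As in Section IV-A, a pairing glues the two trace polygons into two connected graphs. They have $\ell+1$ edges in total, and hence $v\le\ell+3$ vertices, with equality only if both are trees. The pairing also identifies nodes. Let $\mathcal T$ be the simple bipartite graph obtained from the tree of nodes by these identifications.

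We sum over coordinate labels and over homomorphisms from $\mathcal T$ to $\Omega$. With the image of $a_0$ or of $a_p$ fixed, the total absolute contribution is $O(r^{v-\ell-3})$. This improves to $o(r^{v-\ell-3})$ if $\mathcal T$ contains a cycle. The reason is that the number of closed walks of length $2q\ge4$ from any vertex $a$ is at most $(\Delta r)^{2q-4}c_4(a)=o(r^{2q-1})$. Bounds on absolute row and column sums control the spectral norm. So only pairings for which $\mathcal T$ and both glued graphs are trees can matter.

Consider such a pairing, and suppose that two nodes are identified. The part of the polygon between them is a closed walk in a tree. It reverses at an interior corner, whose two letters are therefore paired. By (W), this corner must be a path node, and that node is identified with no other. We have shown:

($\ast$) Between any two identified nodes lies a path node of the same side that is identified with no other node.

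Let $a_k$ be such a node. In $\mathcal T$, the identified pair connects $a_{k-1}$ to $a_{k+1}$ without passing through $a_k$. Since $\mathcal T$ is a tree, $a_{k-1}$ and $a_{k+1}$ are identified. But the only nodes of their side between them are pendants of $a_k$. This contradicts ($\ast$).

So every node has its own two letters paired. In particular there are no pendants, and every step is a move. This single pairing contributes exactly $(-\hat F)^\ell$. ∎

Suppose now that $\mathbb P(\Lambda>\lambda+3\epsilon)$ does not tend to zero. Pass to a subsequence on which it is bounded below and $\lambda\to\lambda_\infty$. Put $z_0=\lambda_\infty+\epsilon$. We will construct a point of (5) with value at least $z_0-o(1)$, which is a contradiction.

*1) A likely event.* The map $(U,V)\mapsto J$ is linear, and $\|J\|\le\sqrt2\|(U,V)\|_F$. So $\sqrt\Lambda$ is $\sqrt2$-Lipschitz. Also $\|J\|$ is at most $\sqrt2$ times the largest of the norms $\|V_{\Omega_i}\|$ and $\|U_{\Omega_j}\|$. By (G1) and (G2), the event

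$$\mathcal E=\Big\{\Lambda\ge z_0+\epsilon,\quad\|J\|\le C,\quad U^\top U\succeq\frac m{2r}I\Big\}$$

has probability at least $1-CNe^{-cr}$. By (A3) and Cauchy–Schwarz, inserting $1_{\mathcal E}$ into the expectation in Lemma 2 changes it by $o(1)$.

*2) The kernel.* On $\mathcal E$, we have $\|\Phi_{S'}\psi\|^2\ge c\|S'\|_F^2/r$ for all $S'$, and $\dim\ker H\le r^2$. Thus $\ker H=\{\Phi_{S'}\psi:S'\in\mathbb R^{r\times r}\}$. Let $\Pi_0$ project onto it.

For a unit vector $\varphi\perp\psi$,

$$\langle\Phi_S\varphi,\Phi_{S'}\psi\rangle=\langle S',B_RS+SB_C\rangle,$$

where $B_R=\sum_i\varphi_i\psi_i\mathbf u_i\mathbf u_i^\top$ and $B_C=\sum_j\varphi_j\psi_j\mathbf v_j\mathbf v_j^\top$. The means of $B_R$ and $B_C$ are opposite multiples of $I$. By independence,

$$\mathbb E\|B_RS+SB_C\|_F^2\le C\max_a\psi_a^2\le C/N.$$

Hence $\mathbb E[1_{\mathcal E}\|\Pi_0\Phi\varphi\|^2]\le Cr/N=o(1)$. Since $\Pi_0\Phi\psi=\Phi\psi$, it follows that

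$$\mathbb E[1_{\mathcal E}\Phi^\top\Pi_0\Phi]=\psi\psi^\top+o(1). \tag{19}$$

*3) Two approximate identities.* On the half-plane $\operatorname{Re}z<z_0+\epsilon/2$, define

$$\Xi(z)=\mathbb E\big[1_{\mathcal E}\,\Phi^\top(I-\Pi_0)(H-z)^{-1}\Phi\big],\qquad\hat g_a(z)=\Xi_{aa}(z)/\delta_a,$$

where the inverse is taken on $(\ker H)^\perp$. By (19), each $\Xi_{aa}$ is the Stieltjes transform of a measure of mass $1-o(1)$ on $[z_0+\epsilon,C]$. In particular $\operatorname{Re}\hat g_a>0$. So the weights $\hat w_{ab}=(1+\hat g_a+\hat g_b)^{-1}$ are analytic and bounded. We claim that

$$\hat g_a\Big(\frac1r\sum_{b\sim a}\hat w_{ab}-z\delta_a\Big)=1+o(1),\qquad(L_{\hat g}-z)\,\Xi(z)=I-\psi\psi^\top+o(1). \tag{20}$$

The first error is uniform in $a$, and the second is in spectral norm.

First fix a real $z$ below a sufficiently negative constant. Brouwer's theorem gives $g\in(0,1/|z|]^N$ with

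$$\frac1{g_a}=\frac1r\sum_{b\sim a}w_{ab}-z\delta_a.$$

In Lemma 2, $\Sigma_1$ then has diagonal blocks $(1+z\delta_ag_a)I_r$, and $\Sigma_2=\operatorname{diag}(g_i+g_j)$. Thus $R(I-\Sigma_2R)^{-1}=I$. The matrix inverted in (4) is $\Gamma^{1/2}(J^\top J-zD)\Gamma^{1/2}$, with $\Gamma$ acting blockwise.

On $\mathcal E$, the series (4) converges geometrically, uniformly in $N$. Applying Lemma 2 term by term gives

$$\mathbb E[1_{\mathcal E}\Phi^\top(H-z)^{-1}\Phi]=(D\Gamma)^{1/2}\sum_{\ell\ge0}\hat F^\ell\,(D\Gamma)^{1/2}+o(1)=(L_g-z)^{-1}+o(1),$$

where $D$ now denotes $\operatorname{diag}(\delta_a)$. The matrix $\hat F$ has zero diagonal, norm at most $1/2$, and squared row norms $O(1/r)$. So the diagonal entries above equal $\delta_ag_a+o(1)$. By (19),

$$\Xi(z)=(L_g-z)^{-1}+\psi\psi^\top/z+o(1),\qquad \hat g_a=g_a+o(1).$$

This proves (20) for such $z$.

The errors in (20) are analytic and locally bounded on the half-plane, uniformly in $N$. They tend to zero on a ray. By Vitali's theorem, applied along any sequence of vertices or of unit test vectors, they also tend to zero at $z_0$.

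*4) Conclusion.* At $z_0$, we have $\hat g_a\ge c$. The first identity in (20) therefore gives $\mu_{\rm loc}(\hat g)=z_0+o(1)$. Let $\varphi\perp\psi$ be a unit eigenvector of $L_{\hat g}$ with eigenvalue $\mu_{\rm gap}(\hat g)$. The second identity gives

$$(\mu_{\rm gap}(\hat g)-z_0)\,\varphi^\top\Xi(z_0)\varphi=1+o(1).$$

Since $\Xi(z_0)\succeq0$, we get $\mu_{\rm gap}(\hat g)>z_0$. Hence $\lambda\ge\lambda_\infty+\epsilon-o(1)$, a contradiction. Together with Sections IV-B and IV-C, this proves Theorem 1. ∎

### E. Proofs of the corollaries

Since $\operatorname{tr}Q=1$, the quantity $Nr\lambda_{\min}(Q)$ is bounded. So Theorem 1 also holds in $L^1$. Corollary 1 follows from (2), because the estimators of [1] average either $\lambda_{\min}(Q)$ or $\rho_t$ over trial matrices.

For Corollary 2, take $g$ equal to $g_R$ on rows and $g_C$ on columns. All weights then equal $w=(1+g_R+g_C)^{-1}$, and $\mu_{\rm gap}=(1-\gamma)w$. For a given $w$, the best choice of $g_R/g_C$ yields

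$$\mu_{\rm loc}=w-\frac{\alpha w}{1-w}.$$

This is negative if $\alpha\ge1$. If $\alpha<1$, it is concave in $w$, with maximum $(1-\sqrt\alpha)^2$ at $w=1-\sqrt\alpha$. When $\gamma\le\sqrt\alpha$, we have $\mu_{\rm gap}\ge\mu_{\rm loc}$ at that point. Otherwise the best $w$ is the crossing point $1-\alpha/\gamma$. This proves (6).

For a biregular mask, replace each $g_a$ by the minimum of $g$ on its side. No weight decreases, so $\mu_{\rm gap}$ does not decrease. Comparing at the two minimizing vertices shows that $\mu_{\rm loc}$ does not decrease either. So the choices above are optimal. ∎

## V. Numerical Results

This section evaluates the proved formulas; it reports no simulations.

*1) Settings:* We take $t=5$ and square biregular masks satisfying (A1)–(A3), with $8r$ entries per row and column. Thus $\alpha=1/4$.

For an irregular example, start from such a mask with $\gamma\to0$ and append one row with only $2r$ entries. In (5), let $x$ be the smallest $g_a$ over the original vertices. The terms of $\mu_{\rm loc}$ at that vertex and at the new row give

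$$\lambda(\Omega,r)\le\max_{x>0}\ \min\Big\{\frac1{1+2x}-\frac1{8x},\ \frac{(1-2^{-1/2})^2}{1+x}\Big\}+o(1).$$

The bound is attained by setting $g_a=x$ on the original vertices and optimizing $g$ at the new row. Indeed, up to $o(1)$, $L_g$ is then its diagonal minus a matrix with one positive eigenvalue. Hence $\mu_{\rm gap}\ge\mu_{\rm loc}-o(1)$.

*2) Results:* The limiting values are as follows.

| Mask | $\lambda(\Omega,r)$ | $\rho_5$ | $\beta^*$ |
|---|---|---|---|
| Biregular, any $\gamma\le0.5$ | 0.250 | 0.287 | 0.024 |
| Biregular, $\gamma=0.8$ | 0.138 | 0.503 | 0.087 |
| Biregular, $\gamma=0.95$ | 0.037 | 0.832 | 0.348 |
| $\gamma\to0$, plus one row with $2r$ entries | 0.072 | 0.698 | 0.203 |

All four masks have asymptotically the same shape and the same number of observations per parameter. Yet their optimal momenta differ by more than a factor of ten. A single sparsely observed row lowers the exponent by a factor of about $3.5$.

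## VI. Conclusion

Under (A1)–(A3) and with Haar singular vectors, we have expressed the local mean rate of RCD, and its optimal epoch-level momentum, through a concave program on the mask. The program captures two causes of slow convergence: too few observations near some vertices, and weak connections between clusters. The cases left untreated here are proportional rank, degrees much larger than the rank, and ranks below the polylogarithmic threshold, whose exponent we have not optimized.
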